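# Finite Time-Scale Separation for Minimax and Bilevel Problems without Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop dynamics for nested optimization converge at a fixed time-scale separation when the inner problem is strongly convex or satisfies an error bound. We show that, for semialgebraic or analytic data, mere convexity almost always suffices. The inner problem may be constrained, have a continuum of solutions, and violate the error bound everywhere. Only the linear term of the outer objective has to be generic. For almost every such term there is a finite threshold above which a proximally anchored descent–ascent flow converges from every initial point, with squared stationarity $O(1/T)$. The same holds for its constant-step discretization, Smoothed GDA. If the linear term is drawn from a cube of side $\sigma$, the threshold exceeds $M$ with probability $O(1/(\sigma\sqrt M))$, and no curvature or error-bound constant enters this estimate. The tail is sharp, its constant must be exponential in the dimension, and a cubic example shows that genericity cannot be dropped. The results cover minimax, lifted-penalty bilevel, and min–min–max problems.

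## 1 Introduction

Adversarial training, hyperparameter selection and many other learning tasks place one optimization problem inside another. We study

$$
\min_{x\in X}\ F_v(x):=\max_{z\in Z}E(x,z)-\langle v,x\rangle, \tag{P1}
$$

where $E$ may be nonconvex in $x$. We call $v$ the *tilt*. It has no effect on the inner problem. The bilevel problem

$$
\min_{x\in X,\ y\in Y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{z\in Y}g(x,z) \tag{P2}
$$

leads to (P1) through the lifted penalty $E_\lambda=f(x,y)+\lambda(g(x,y)-g(x,z))$ [2], with $(x,y)$ as the outer variable. The min–min–max objective $f(x,y)-g(x,z)$ has the same form.

Lee, Kwon and Kwon [1] reduce the convergence of single-loop flows for these problems to the inequality

$$
\|D\|\le C\|r\|. \tag{1}
$$

Here $D$ is the error in the outer gradient and $r$ is the residual of the inner problem. A time-scale ratio of order $C^2$ then suffices. They derive (1) from strong convexity or from an assumed error bound, and they require a differentiable value function. Convex inner problems need not have either property. This leaves a basic question: *is any finite time-scale separation enough under mere convexity?*

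We answer it for tame data, a class that includes polynomial and real-analytic problems on compact semialgebraic domains. For every such inner problem, the answer is yes for almost every tilt. It can be no for exceptional tilts.

To handle nonsmooth value functions we use the proximal anchor of Zhang, Xiao, Sun and Luo [3]. Let $L$ be the smoothness constant, let $R$ be the diameter of $Z$, and draw $v$ uniformly from any cube of side $\sigma$. Our main theorem gives a convergence threshold $\tau_0(v)$ with

$$
\Pr[\tau_0(v)>M]\le \frac{c\,LR}{\sigma\sqrt M}\qquad(M\ge100). \tag{2}
$$

For polynomial data, $c$ depends only on the dimensions, the degree and the number of constraints. The strongly concave threshold in [1] has order $(L/\mu)^2$. Thus randomness of size $\sigma$ in the *outer* objective plays the role of *inner* curvature $\mu\approx\sigma/R$, although the inner problem stays as degenerate as before.

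| Inner problem | Time-scale ratio | Iterations |
|---|---|---|
| Strongly concave or Polyak–Łojasiewicz (PL) [4] | fixed | $O(\varepsilon^{-2})$ |
| Finite maximum, strict complementarity [3] | fixed | $O(\varepsilon^{-2})$ |
| Kurdyka–Łojasiewicz (KL) exponent $\theta>1/2$ [5] | grows as $\varepsilon\to0$ | $O(\varepsilon^{-4\theta})$ |
| Concave [3, 6] | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| **Tame, concave or any KL exponent, a.e. $v$ (this paper)** | **fixed** | $O(\varepsilon^{-2})$ |

*Table 1: Guarantees of Smoothed GDA for reaching stationarity $\varepsilon$ in norm.*

The reason is that (1) does not require curvature. We show that it holds automatically unless the outer variable lies within $O(R/C)$ of a set of lower dimension. Moreover, it is needed only near stationary points, and few tilts place a stationary point in so thin a region. When the inner solution is unique, the same argument applies to the original flows of [1], without an anchor.

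These are statements about typical instances. They do not improve the worst-case complexity at a prescribed tilt, and the constant $c$ is necessarily exponential in the dimension.

**Related Work.** The algorithm and Lyapunov function below come from [3]. Li, Zhu and So [5] prove a Hölder version of (1) whose exponent depends on the inner KL exponent. Li, Nagarajan, Pan and Zhang [6] show that $\varepsilon^{-4}$ is tight for Smoothed GDA with the usual accuracy-dependent parameters. They also note that existing analyses do not give its asymptotic convergence. Over all nonconvex–concave problems, the optimal first-order complexity has order $\varepsilon^{-3}$ [7, 8]. Under PL, plain descent–ascent needs a ratio quadratic in the condition number [9]. For convex lower levels, Lu and Mei [10] solve the lifted penalty by nested loops, while stationarity of the hyper-objective itself is intractable in general [11].

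Earlier genericity results make the problem nondegenerate. They tilt all variables [12], impose a Morse condition on the lower level [13], or perturb the whole payoff matrix of a bilinear game [14]. We leave the inner problem unchanged. In the smooth unconstrained case, generic validity of (1) is closely related to the existence of Thom stratifications [15, 16]. The idea of differentiating along a definable selection comes from that literature. Our contributions are the quantitative constrained estimate, its transfer to tilts, and the resulting convergence theorems and lower bounds.

## 2 Preliminaries

We make one analytic assumption and one structural assumption on (P1).

**Assumption 2.1.** The sets $X\subset\mathbb R^n$ and $Z\subset\mathbb R^m$ are nonempty, compact and convex. There are $L,R>0$ such that:

1. $E$ is $C^1$ near $X\times Z$, and $\nabla E$ is $L$-Lipschitz on $X\times Z$.
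2. $\operatorname{diam}Z\le R$, and for all $(x,z)\in X\times Z$,

$$
\max_{z'\in Z}E(x,z')-E(x,z)\le R\operatorname{dist}\bigl(\nabla_zE(x,z),N_Z(z)\bigr). \tag{3}
$$

If $E(x,\cdot)$ is concave, (3) holds with $R=\operatorname{diam}Z$. Indeed, $E(x,z')-E(x,z)\le\langle\nabla_zE-\nu,z'-z\rangle$ for each $\nu\in N_Z(z)$. With a larger $R$, (3) also covers the nonconcave KL problems of [5] and gradient-dominated Markov games [18].

Replacing $(E,v)$ by $(E/L,v/L)$, **we take $L=1$** from now on. This replaces $\sigma$ by $\sigma/L$ in (2).

We call a set or map *tame* if it is globally subanalytic. Semialgebraic sets are tame. So are restrictions of real-analytic functions to compact semialgebraic sets. A *tame family* consists of fibers of a fixed tame set over a finite-dimensional parameter.

**Assumption 2.2.** The sets $X,Z$ and the graphs of $E,\nabla E$ over $X\times Z$ range over tame families.

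A single tame problem satisfies this assumption. The main example with parameters is the *polynomial family*: $E$ has degree at most $d$, and $X,Z$ are defined by at most $s$ polynomial inequalities of degree at most $d$, where $s,d\ge2$. The coefficients are the parameters.

Since $F_v$ is weakly convex, we measure stationarity by the gradient of its Moreau envelope.

**Definition 2.3.** Let

$$
G_v(x):=5\Bigl\|x-\arg\min_{x'\in X}\bigl\{F_v(x')+\tfrac52\|x'-x\|^2\bigr\}\Bigr\|.
$$

A point is $\varepsilon$-stationary if $G_v(x)\le\varepsilon$. The zeros of $G_v$ form the set $\mathcal S_v$ of stationary points of $F_v$ on $X$.

**Notation.** $N_Z$ is the normal cone and $\Pi_Z$ is the projection. Cubes are axis-parallel, and "null" refers to Lebesgue measure. The letter $c$ denotes constants that depend only on the tame family. The letter $c'$ denotes constants that may also depend on the instance and the run.

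## 3 Continuous-Time Framework for Degenerate Inner Problems

### 3.1 Anchored Flow and Its Time Scale

Plain descent–ascent can fail on an open set of tilts. For $E=xz$, the flow $\dot x=v-z$, $\dot z=\gamma x$ has periodic orbits for every $\gamma>0$. We therefore attach $x$ to a slowly moving anchor $a\in\mathbb R^n$:

$$
\begin{aligned}
\dot x&\in v-\nabla_xE(x,z)-5(x-a)-N_X(x),\\
\dot z&\in\nabla_zE(x,z)-N_Z(z),\\
\tau\dot a&=5(x-a).
\end{aligned} \tag{4}
$$

The only time-scale parameter is $\tau$. This system is a Lipschitz perturbation of a maximal monotone inclusion. It has unique global solutions, which depend Lipschitz continuously on their initial values over bounded time intervals [19].

The alternating Euler discretization of (4) is Smoothed GDA [3]:

$$
\begin{aligned}
x_{k+1}&=\Pi_X\bigl(x_k+h[v-\nabla_xE(x_k,z_k)-5(x_k-a_k)]\bigr),\\
z_{k+1}&=\Pi_Z\bigl(z_k+h\nabla_zE(x_{k+1},z_k)\bigr),\\
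a_{k+1}&=a_k+(5h/\tau)(x_{k+1}-a_k).
\end{aligned} \tag{5}
$$

### 3.2 Lyapunov Construction and Common Lemmas

Shift the anchor by setting $u=a+v/5$, and define

$$
K(x,z,u)=E(x,z)+\tfrac52\|x-u\|^2,\qquad
\Psi(z,u)=\min_{x\in X}K,\qquad
\Phi(u)=\min_{x\in X}\max_{z\in Z}K.
$$

Both minimizations are $4$-strongly convex. Denote their solutions by $\hat x(z,u)$ and $\bar x(u)$, respectively. The gap, deviation and residual are

$$
H=\Phi-\Psi,\qquad D=\nabla_uH,\qquad r=\operatorname{dist}(-\nabla_zH,N_Z(z)).
$$

Because of the shift, none of these objects depends on $v$. The Lyapunov function is an outer value plus two nonnegative gaps:

$$
W=\bigl(\Phi(u)-\langle v,u\rangle\bigr)+(K-\Psi)+H.
$$

Its sublevel sets in $X\times Z\times\mathbb R^n$ are compact.

**Lemma 3.1.** Under Assumption 2.1, $\nabla\Phi$ is $5$-Lipschitz and $\nabla W$ is $45$-Lipschitz. Moreover,

$$
D=5(\hat x-\bar x),\qquad \|D\|^2\le13H,\qquad H\le Rr,\qquad G_v(x)=\|\nabla\Phi(x+v/5)-v\|.
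$$

Lemma 3.1 gives only $\|D\|=O(\sqrt r)$. The next lemma upgrades this to a linear bound outside a thin set, simultaneously for all $z$. We state it for a general gap function because we use it twice.

**Lemma 3.2 (conversion outside a thin set).** Let $U\subset\mathbb R^n$ be open, and let $Z$ be compact and convex with diameter at most $R$. Let $H\ge0$ be differentiable with continuous gradient on $Z\times U$, and define $D,r$ from $H$ as above. Suppose that $H\le Rr$ and that $Z,U,H,\nabla H$ range over tame families. For $C>0$, put

$$
B_C=\{u\in U:\ \|D(z,u)\|>C\,r(z,u)\text{ for some }z\in Z\}.
$$

Then every cube $Q$ of side $\ell$ satisfies $\operatorname{vol}(B_C\cap Q)\le c\,\ell^{n-1}R/C$.

Away from stationary points, the outer gradient can absorb part of the deviation. Accordingly, let $C_v$ be the least $C\ge1$ such that

$$
\|D(z,u)\|\le\tfrac18\|\nabla\Phi(u)-v\|+C\,r(z,u)\quad\text{for all }(z,u)\in Z\times\mathbb R^n, \tag{6}
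$$

with $C_v=\infty$ if there is none. Define the threshold

$$
\tau_0(v):=100\,C_v^2.
$$

For the absorption step we use the coordinates $w=(x,z,\sqrt\tau\,u)$. Given $\nu=(\nu_x,\nu_z,0)$ with $\nu_x\in N_X(x)$ and $\nu_z\in N_Z(z)$, set

$$
q=5(u-x)-v,\qquad
V=\bigl(-\nabla_xK-\nu_x,\ \nabla_zE-\nu_z,\ -q/\sqrt\tau\bigr),\qquad
\Gamma=\nabla_wW+\nu.
$$

Then (4) reads $\dot w=V$ for a suitable $\nu$, and $\Gamma$ is a subgradient of $W$ restricted to its domain.

**Lemma 3.3 (absorption).** If $\tau\ge\tau_0(v)$, then for all such $w$ and $\nu$,

$$
\|\Gamma+V\|\le\tfrac34\|V\|,\qquad G_v(x)^2\le5\tau\|V\|^2.
$$

Above the threshold, (4) is therefore a subgradient flow of $W$ with relative error at most $3/4$.

## 4 Main Results

The argument has three steps.

- **S1.** Confine the failure of (1) to a thin set of anchors, using Lemma 3.2.
- **S2.** Map this set through $\nabla\Phi$ to bound the set of tilts for which (6) fails.
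- **S3.** For the remaining tilts, integrate the descent inequality supplied by Lemma 3.3.

All proofs are in the appendices.

### 4.1 Minimax

**Theorem 4.1 (the threshold is almost always finite).** Suppose Assumptions 2.1 and 2.2 hold. If $v$ is uniform on a cube of side $\sigma$, then

$$
\Pr[\tau_0(v)>M]\le\frac{c\,R}{\sigma\sqrt M}\qquad\text{for all }M\ge100.
$$

In particular, $\tau_0(v)<\infty$ outside a tame null set. For the polynomial family, one may take $c\le(sd)^{(n+m)^{O(1)}}$.

**Theorem 4.2 (convergence above the threshold).** Suppose Assumptions 2.1 and 2.2 hold. Let $\tau_0(v)\le\tau<\infty$ and $0<h\le1/300$. Start (4) or (5) anywhere in $X\times Z\times\mathbb R^n$, and let $\Delta$ be the initial value of $W-\min W$.

1. For all $T>0$ and $N\ge1$,

$$
\frac1T\int_0^TG_v(x(t))^2\,dt\le\frac{20\tau\Delta}{T},\qquad
\frac1N\sum_{k=1}^NG_v(x_k)^2\le\frac{42\tau\Delta}{hN}.
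$$

2. The trajectory has finite length and converges to a point $(x^*,z^*,x^*)$. Here $x^*\in\mathcal S_v$, $z^*$ maximizes $E(x^*,\cdot)$ on $Z$, and $v-\nabla_xE(x^*,z^*)\in N_X(x^*)$.
3. The last iterate satisfies $G_v(x(t))^2=o(1/t)$, respectively $G_v(x_k)^2=o(1/k)$. For almost every $v$, the same rates hold for the squared distance to $x^*$.

Theorem 4.1 also has a consequence that involves no algorithm. Define the first-order residual by

$$
\operatorname{Res}_v(x,z)^2=\operatorname{dist}(v-\nabla_xE,N_X(x))^2+\operatorname{dist}(\nabla_zE,N_Z(z))^2.
$$

**Corollary 4.3 (a generic outer error bound).** If $C_v<\infty$, then $G_v(x)\le4C_v\operatorname{Res}_v(x,z)$ on $X\times Z$. For almost every $v$, the set $\mathcal S_v$ is finite and there is $\kappa_v<\infty$ with

$$
\operatorname{dist}(x,\mathcal S_v)\le\kappa_v\operatorname{Res}_v(x,z)\quad\text{on }X\times Z.
$$

Thus the outer variable obeys a Lipschitz error bound even when the inner variable does not.

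The threshold need not be known in advance. Appendix C.4 gives a doubling rule that retains the ergodic bound up to a factor $O(\log\tau_0(v))$.

### 4.2 Bilevel

Let $X,Y$ be compact, convex and semialgebraic, with $\operatorname{diam}Y\le R$. Let $f,g$ be real-analytic, or $C^2$ and semialgebraic, near $X\times Y$. Let $L_f,L_g>0$ be Lipschitz constants of their gradients. The only further assumption is that $g(x,\cdot)$ is convex.

Tilt the upper objective to $f_v=f-\langle v,(x,y)\rangle$. This preserves the feasible set of (P2). In contrast, an arbitrarily small perturbation of $g$ can change that set substantially, as the case $g=0$ shows.

Run (4) or (5) on $E_\lambda/L_\lambda$ with tilt $v/L_\lambda$, where $L_\lambda=L_f+2\lambda L_g$. Write $\tau_0(v,\lambda)$ for the threshold.

**Corollary 4.4.** If $v$ is uniform on a cube of side $\sigma$, then

$$
\Pr[\tau_0(v,\lambda)>M]\le \frac{c\,L_\lambda R}{\sigma\sqrt M}\qquad(M\ge100),
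$$

with $c$ independent of $\lambda$. For almost every $v$, the threshold is finite for all but finitely many $\lambda>0$. Above it, Theorem 4.2 applies. The limit $(x^*,y^*)$ is stationary on $X\times Y$ for $f_v+\lambda(g-g^*)$, where $g^*(x)=\min_Yg(x,\cdot)$, and

$$
g(x^*,y^*)-g^*(x^*)\le R\,\|\nabla_yf_v(x^*,y^*)\|/\lambda.
$$

As in the error-bound results of [1], stationarity here concerns the penalized problem. For min–min–max with $g(x,\cdot)$ convex, Theorems 4.1 and 4.2 apply directly. They need no convexity of $f$.

### 4.3 Flows without an Anchor

If the inner solution is unique, the anchor can be removed. Consider the unconstrained flow

$$
\dot x=v-\nabla_xE(x,z),\qquad\dot z=\gamma\nabla_zE(x,z). \tag{7}
$$

**Theorem 4.5.** Let $E$ be real-analytic, or $C^2$ and semialgebraic, on $\mathbb R^n\times\mathbb R^m$. Suppose that each $E(x,\cdot)$ is concave and has a unique maximizer. Put $F=\max_zE$ and $\widetilde W=F_v+(F-E)$.

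For almost every $v$ such that $F_v$ is coercive, and for every $W_0$, there is $\gamma_0<\infty$ with the following property. If $\gamma\ge\gamma_0$, every solution of (7) starting in $\{\widetilde W\le W_0\}$ converges to an equilibrium and satisfies

$$
\frac1T\int_0^T\|\nabla F_v(x(t))\|^2\,dt\le\frac{2(W_0-\min F_v)}{T}.
$$

The three-variable flows of [1], with speeds $(1,\delta,\eta)$, are instances of (7). Take $(x,y/\sqrt\delta)$ as the outer variable and $\gamma=\eta$. The theorem covers, for example, $g=(y-x)^4$, for which the error bound fails at every $x$. It also covers $g=y^4/4-xy$, for which (1) itself fails near the origin.

### 4.4 Sharpness

The following examples satisfy our assumptions with $L=1$, and $E$ is affine in $z$. Each exhibits a nonconvergent trajectory, so the obstruction applies to any analysis of the dynamics.

**Theorem 4.6.**

**(a) Exceptional tilts exist.** There is a cubic problem with $n=m=2$ and $F_0(x)=\frac7{20}\|x\|^2$ that behaves as follows at $v=0$. For every $\tau\ge230$, (4) has a periodic orbit with $\|x(t)\|^2\ge3/\tau$. For all sufficiently large $\tau$ and all $h\in(0,1]$, (5) has an orbit on which $\|x_k\|$ is a positive constant.

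**(b) The tail is sharp.** For each $M\ge4$, there is a quadratic problem with $n=m=1$ and $R=2$ such that, whenever $|v|<M^{-1/2}$, (4) has a nonconstant periodic orbit for some $\tau>M$.

**(c) Exponential dependence on dimension is necessary.** For each $k\ge1$, there is a quadratic problem with $n=1$ and with $Z\subset[0,1]^{k+1}$ defined by $3k+2$ linear inequalities. For all but finitely many $v\in[0,\frac12]$, (4) has a nonconstant periodic orbit for some $\tau>10\cdot4^k$.

For $v$ uniform on $[-\sigma/2,\sigma/2]$, part (b) gives failure probability at least $\min\{1,R/(\sigma\sqrt M)\}$. This matches Theorem 4.1 up to its constant. Part (c) forces $c\ge2^k/\sqrt{k+1}$.

## 5 Conclusion

For tame nested problems, the conversion inequality behind time-scale separation holds wherever it is needed, for almost every linear term in the outer objective. Fixed time scales and constant step sizes therefore suffice under mere inner convexity, and the required ratio has a tail of sharp order $M^{-1/2}$. We have not determined whether almost-everywhere finiteness survives without tameness. It also remains open which structured families admit a constant polynomial in the dimension.

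## A Auxiliary Lemmas

### A.1 Facts about Tame Sets

We use the following published results. For (T1)–(T3), see [20].

**(T1)** A set defined by a first-order formula from tame sets is tame. A fixed formula with parameters defines a tame family.

**(T2)** The members of a tame family have a uniformly bounded number of connected components.

**(T3)** A tame subset of $\mathbb R^n$ is null exactly when its dimension is less than $n$. Boundaries of tame sets are null, and tame maps do not increase dimension. A tame map is $C^1$ on an open tame subset of its domain whose complement in the domain is null.

**(T4)** *Preparation* [21, Theorem 2.1]. Let $\psi(\pi,t)$ be tame, with $t$ scalar. Its domain is covered by finitely many tame sets, on each of which

$$
\psi(\pi,t)=\alpha(\pi)\,|t-\beta(\pi)|^{\rho}\,\chi(\pi,t),\qquad t\ne\beta(\pi),\qquad \tfrac12\le\chi\le2.
$$

The rational exponent $\rho$ depends only on the covering set.

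**(T5)** *Łojasiewicz inequality* [22, Theorem 3.1]. Let $\varphi$ be tame and continuous on its closed domain, and $+\infty$ elsewhere. Near each point $\bar w$ of the domain,

$$
|\varphi(w)-\varphi(\bar w)|^\theta\le c'\operatorname{dist}(0,\partial\varphi(w))
$$

for some $\theta\in(0,1)$. Here $\partial$ is the limiting subdifferential.

### A.2 Logarithmic Derivatives

**Lemma A.1.** Let $\psi$ range over a tame family of positive functions on subsets of $\mathbb R$. For every $\kappa>0$, the set where $\psi$ is differentiable and $|(\log\psi)'|\ge\kappa$ has measure at most $c/\kappa$.

*Proof.* Treat $\kappa$ as another parameter. By (T1)–(T3), the set is, up to finitely many points, a union of at most $c$ open intervals on each of which $\psi$ is $C^1$ and one formula from (T4) holds. On each interval, $\log\psi$ is monotone with absolute slope at least $\kappa$.

Take a bounded subinterval of length $\ell$. It does not contain $\beta(\pi)$, so $|t-\beta(\pi)|$ varies by a factor of at most $2$ on its middle third. Hence

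$$
\kappa\ell/3\le|\rho|\log2+\log4.
$$

There are finitely many exponents $\rho$, so each interval has length at most $c/\kappa$. ∎

**An explicit version.** Suppose that, on such an interval, $\sum_i\alpha_i(t)\psi(t)^i=0$ for a nonzero polynomial of total degree at most $N$. Discard the coefficients $\alpha_i$ that vanish identically. The others have at most $N(N+1)$ complex roots in total. Some open subinterval of length at least $\ell/(N+1)^2$ therefore avoids the real parts of all these roots. On its middle third $I$, each $|\alpha_i|$ varies by a factor of at most $2^N$.

At every $t\in I$, the two largest terms $|\alpha_i(t)|\psi(t)^i$ are within a factor $N$ of each other. Thus $\log\psi(t)$ lies within $\log N+2N\log2\le3N$ of one of at most $\binom{N+1}2$ constants. It follows that $\kappa|I|\le3(N+1)^3$, and so

$$
\ell\le9(N+1)^5/\kappa. \tag{8}
$$

### A.3 Volumes of Tubes

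The next estimate is classical; see [17]. We include a proof to track its constant.

**Lemma A.2.** Let $\Sigma\subset\mathbb R^n$ be null. Suppose its intersection with every axis-parallel affine subspace, including $\mathbb R^n$, has at most $N$ connected components. If $Q$ is a cube of side $\sigma$ and $0<\epsilon\le\sigma$, then

$$
\operatorname{vol}\{v\in Q:\operatorname{dist}(v,\Sigma)<\epsilon\}\le72^nN\epsilon\,\sigma^{n-1}.
$$

*Proof.* Choose a grid of mesh $\epsilon$ whose vertices avoid $\Sigma$. In each closed cell meeting $\Sigma$, choose a face of least dimension that meets $\Sigma$. This face has positive dimension, and its relative boundary misses $\Sigma$. Its relative interior therefore contains a whole component of the intersection of $\Sigma$ with its affine hull.

Cells within distance $\epsilon$ of $Q$ use at most $6\sigma/\epsilon$ grid values in each coordinate. They give at most $2^n(6\sigma/\epsilon)^{n-1}$ such affine hulls. Each hull contains at most $N$ chosen faces, and each face belongs to at most $2^n$ cells. Finally, the $\epsilon$-neighborhood of a cell has volume at most $(3\epsilon)^n$. Multiplying these bounds proves the claim. ∎

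## B Common Lemmas

### B.1 Proof of Lemma 3.1

The minimizers are unique, so Danskin's theorem gives

$$
\nabla\Psi=\bigl(\nabla_zE(\hat x,z),\,5(u-\hat x)\bigr),\qquad\nabla\Phi=5(u-\bar x).
$$

This proves the formula for $D$. The minimizer in Definition 2.3 is $\bar x(x+v/5)$, which proves the formula for $G_v$.

Write $\delta$ for the difference between two points. Strong monotonicity of the optimality conditions gives

$$
4\|\delta\hat x\|\le\|\delta z\|+5\|\delta u\|,\qquad4\|\delta\bar x\|^2\le5\langle\delta\bar x,\delta u\rangle.
$$

The first inequality shows that $\hat x$ is $1.3$-Lipschitz, so $\nabla\Psi$ is $12$-Lipschitz. The second implies $\|\delta u-\delta\bar x\|\le\|\delta u\|$, so $\nabla\Phi$ is $5$-Lipschitz. Also, $\nabla K$ is $11$-Lipschitz. Since $W=K-2\Psi+2\Phi-\langle v,u\rangle$, its gradient has Lipschitz constant at most $11+24+10=45$.

Strong convexity gives

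$$
H\ge K(\bar x,z,u)-K(\hat x,z,u)\ge2\|\bar x-\hat x\|^2\ge\|D\|^2/13.
$$

Finally, (3) gives $H\le\max_{z'}K(\hat x,z',u)-K(\hat x,z,u)\le Rr$. ∎

### B.2 Proof of Lemma 3.2

**Selecting a violating point.** For $\epsilon>0$, let

$$
Z_\epsilon(u)=\{z\in Z:\|D(z,u)\|\ge Cr(z,u),\ H(z,u)\ge\epsilon\},\qquad
B_{C,\epsilon}=\{u\in U:Z_\epsilon(u)\neq\emptyset\}.
$$

If $H(z,u)=0$, then $u$ minimizes $H(z,\cdot)$ on the open set $U$, so $D(z,u)=0$. Thus $B_C$ is contained in the increasing union of the sets $B_{C,\epsilon}$ as $\epsilon\downarrow0$. It suffices to bound their volumes uniformly in $\epsilon$.

The graph of $N_Z$ is closed, so $r$ is lower semicontinuous and $Z_\epsilon(u)$ is compact. Let $\mathsf z(u)$ be its lexicographically least point. On $B_{C,\epsilon}$, define

$$
\psi_0(u)=H(\mathsf z(u),u)>0,\qquad
\psi_j(u)=\mathsf z_j(u)-\min_{z\in Z}z_j+R\in[R,2R]\quad(1\le j\le m).
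$$

By (T1), these functions and their restrictions to axis-parallel lines form tame families. The quantities $C,\epsilon,R$ are among the parameters.

**Differentiating along the selection.** By (T3), almost every $u\in B_{C,\epsilon}$ is an interior point at which $\mathsf z$ is differentiable. Fix such a point. Choose $\nu\in N_Z(\mathsf z(u))$ with $\|\nabla_zH+\nu\|=r$.

The function $u'\mapsto\langle\nu,\mathsf z(u')\rangle$ has a maximum at $u$. Hence $\langle\nu,\partial_i\mathsf z\rangle=0$, and the chain rule gives

$$
\partial_i\psi_0=D_i+\langle\nabla_zH+\nu,\partial_i\mathsf z\rangle.
$$

Using $0<\psi_0\le Rr$ and $\psi_j\le2R$ for $j\ge1$, we obtain

$$
|D_i|\le|\partial_i\psi_0|+r\sum_{j=1}^m|\partial_i\psi_j|\le2Rr\sum_{j=0}^m|\partial_i\log\psi_j|.
$$

Now sum over $i$, use $\|D\|\ge Cr$, and cancel $r>0$:

$$
C\le2R\sum_{i=1}^n\sum_{j=0}^m|\partial_i\log\psi_j(u)|. \tag{9}
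$$

**Measuring the set.** By (9), some pair $(i,j)$ satisfies $|\partial_i\log\psi_j(u)|\ge\kappa$, where $\kappa=C/(2Rn(m+1))$. For a fixed pair, Lemma A.1 bounds the measure of this set on each line in direction $i$ by $c/\kappa$. By Fubini's theorem, its volume in $Q$ is at most $c\,\ell^{n-1}/\kappa$. Summing over the $n(m+1)$ pairs completes the proof. ∎

### B.3 Proof of Lemma 3.3

Write $V=(\xi,\zeta,-q/\sqrt\tau)$ and $S^2=\|\xi\|^2+\|\zeta\|^2$. The vector $-\xi$ is a subgradient at $x$ of the $4$-strongly convex function $K(\cdot,z,u)$ restricted to $X$. Therefore $\|x-\hat x\|\le S/4$.

Put $b=\nabla_zE(x,z)-\nabla_zE(\hat x,z)$ and $A=\nabla\Phi(u)-v=q+5(x-\hat x)+D$. Then

$$
\|b\|\le\tfrac14S,\qquad r\le\|\zeta\|+\|b\|\le\tfrac54S,\qquad
\|A\|\le\|q\|+\tfrac54S+\|D\|.
$$

Substitute the last two bounds into (6) and rearrange. Since $C_v\ge1$,

$$
\|D\|\le\tfrac17\|q\|+\tfrac5{28}S+\tfrac{10}7C_vS\le\tfrac17\|q\|+2C_vS. \tag{10}
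$$

Since $\|x+v/5-u\|=\|q\|/5$, Lemma 3.1 now gives

$$
G_v(x)\le\|A\|+\|q\|\le\tfrac{15}7\|q\|+4C_vS. \tag{11}
$$

Inequalities (10) and (11) hold for every $\tau$.

Suppose that $C_v\le\sqrt\tau/10$. Cauchy–Schwarz in (11) gives $G_v(x)^2\le5\tau\|V\|^2$. Direct differentiation of $W$ shows that

$$
\Gamma+V=(0,\ 2b,\ 2D/\sqrt\tau).
$$

The second block has norm at most $\|V\|/2$. By (10), the third has norm at most $\frac27\|q\|/\sqrt\tau+\frac25S\le\|V\|/2$. Thus $\|\Gamma+V\|\le\|V\|/\sqrt2\le\frac34\|V\|$. ∎

## C Minimax

### C.1 Proof of Theorem 4.1

Fix $C=\sqrt M/10\ge1$.

**[S1: thin set of anchors.]** By Lemma 3.1 and (T1), Lemma 3.2 applies with $U=\mathbb R^n$. Its volume bound shows that $B_C$ contains no cube of side greater than $cR/C$. After enlarging $c$, every point of $B_C$ therefore lies within $cR/C$ of the boundary $\partial B_C$.

Put $\Sigma_C=\nabla\Phi(\partial B_C)$. By (T1) and (T3), these sets form a tame family of null sets.

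**[S2: thin set of tilts.]** Suppose $C_v>C$. Then some $(z,u)$ satisfies

$$
\|D\|>\tfrac18\|\nabla\Phi(u)-v\|+Cr.
$$

In particular, $u\in B_C$ and $D\ne0$. Lemma 3.1 gives $\|D\|^2\le13Rr<13R\|D\|/C$. Consequently,

$$
\|\nabla\Phi(u)-v\|<8\|D\|<104R/C.
$$

Since $\nabla\Phi$ is $5$-Lipschitz, S1 implies $\operatorname{dist}(v,\Sigma_C)<\epsilon$, where $\epsilon=cR/C$ for a larger $c$.

If $\epsilon\le\sigma$, Lemma A.2 and (T2) give $\Pr[C_v>C]\le cR/(\sigma C)$. If $\epsilon>\sigma$, this bound is trivial. This proves the tail estimate. Letting $M\to\infty$ shows that the tame set $\{v:C_v=\infty\}$ is null.

**The polynomial constant.** The objects used above are $\hat x,\bar x,H,r,\mathsf z,\psi_j,\Sigma_C$, their axis-parallel slices, and the sets in Lemma A.1. Each is defined by a formula with an absolutely bounded number of quantifier blocks and $O(n+m)$ variables. The formula has $\operatorname{poly}(s,n,m)$ atoms of degree $O(d)$. In particular, lexicographic minimality takes one comparison with all other members of $Z_\epsilon(u)$.

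With a bounded number of blocks, quantifier elimination gives descriptions whose number of polynomials and degrees are at most $(sd)^{(n+m)^{O(1)}}$ [23, Chapter 14]. The numbers of connected components obey a bound of the same form [23, Chapter 7].

The graph of $\psi_j$ over a line has empty interior in the plane. It therefore lies in the zero set of the product of the nonzero polynomials in its description. Using (8) in place of (T4), together with the explicit constant in Lemma A.2, gives the stated bound on $c$. ∎

### C.2 Proof of Theorem 4.2

**[S3: descent for the flow.]** For almost every $t$, we have $\dot w=V$. Also $\langle\nu,\dot w\rangle=0$, because $t'\mapsto\langle\nu,w(t')\rangle$ is maximal at $t$. Lemma 3.3 gives

$$
\dot W=\langle\Gamma,V\rangle\le-\tfrac14\|V\|^2,\qquad\|\Gamma\|\le2\|V\|. \tag{12}
$$

Integrating and using $G_v^2\le5\tau\|V\|^2$ proves the first ergodic bound.

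**[S3: descent for the iteration.]** Let $p_k=(w_{k+1}-w_k)/h$. The optimality conditions of the projections in (5) supply a normal vector $\nu$ at $w_{k+1}$. Form $V$ and $\Gamma$ at $w_{k+1}$ with this vector.

The blocks of $V-p_k$ arise only from changing the points at which the gradients are evaluated. Since $\tau\ge100$, their norms are at most $6.5$, $1$ and $0.05$ times $h\|p_k\|$. Hence

$$
\|V-p_k\|\le7h\|p_k\|,\qquad\|\Gamma+p_k\|\le\bigl(\tfrac34+\tfrac{49}4h\bigr)\|p_k\|. \tag{13}
$$

Feasibility of $w_k$ gives $\langle\nu,p_k\rangle\ge0$. The gradient of $W$ remains $45$-Lipschitz in the scaled coordinates. For $h\le1/300$, it follows that

$$
W(w_{k+1})-W(w_k)\le h\langle\Gamma,p_k\rangle+\tfrac{45}2h^2\|p_k\|^2\le-\tfrac h8\|p_k\|^2. \tag{14}
$$

Moreover, $\|\Gamma\|\le2\|p_k\|$ and $G_v(x_{k+1})^2\le5\tau(1+7h)^2\|p_k\|^2$. Summing (14) proves the second ergodic bound.

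**Convergence.** We follow the Łojasiewicz argument of [22, 24]. Let $W^*$ be the limit of $W$ along the trajectory, and put $\mathcal E=W-W^*$. If $\mathcal E$ reaches zero, the trajectory is constant afterwards. Otherwise, cover the compact set $\{W=W^*\}$ by finitely many neighborhoods from (T5). For some $\theta\in(0,1)$, we eventually have

$$
\mathcal E(t)^\theta\le c'\|V(t)\|\ \text{ a.e.},\qquad\mathcal E_{k+1}^\theta\le c'\|p_k\|. \tag{15}
$$

For the flow, (12) and (15) give $\|V\|\le-c'\frac{d}{dt}\mathcal E^{1-\theta}$. For the iteration, (14), (15) and concavity give

$$
c'\bigl(\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta}\bigr)\ge\frac{\|p_k\|^2}{\|p_{k-1}\|}\ge2\|p_k\|-\|p_{k-1}\|.
$$

Integration and summation prove finite length, and hence convergence.

Pass to the limit along a sequence on which $V\to0$. The normal cones have closed graphs, so

$$
a^*=x^*,\qquad v-\nabla_xE(x^*,z^*)\in N_X(x^*),\qquad\nabla_zE(x^*,z^*)\in N_Z(z^*).
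$$

By (3), $z^*$ is a maximizer. By Lemma 3.3, $G_v(x^*)=0$.

**Last iterate.** Eventually $\mathcal E\le\mathcal E^\theta$. By (15) and finite length, $\mathcal E$ is integrable, respectively summable. It is also nonincreasing, so $\mathcal E(t)=o(1/t)$ and $\mathcal E_k=o(1/k)$.

For the iteration, (14) gives $\|p_k\|^2\le8\mathcal E_k/h$. For the flow, compare the solution with its own time shifts. Lipschitz dependence on initial values gives $\|V(t)\|\le c'\|V(t')\|$ for almost all $t-1\le t'\le t$. Thus

$$
\|V(t)\|^2\le c'\int_{t-1}^t\|V(t')\|^2\,dt'\le4c'\mathcal E(t-1).
$$

The rates for $G_v$ follow from Lemma 3.3 and continuity. The distance rates follow from (16) below and finiteness of $\mathcal S_v$. ∎

### C.3 Proof of Corollary 4.3

Apply (11) with $u=x+v/5$, so that $q=0$. Choose the normal vectors for which $S=\operatorname{Res}_v(x,z)$. This gives the first claim.

The map $\nabla\Phi$ is Lipschitz. By Rademacher's theorem and the area formula, for almost every $v$ it has an invertible derivative at every preimage of $v$. For such $v$, Lemma 3.1 shows that each zero $x^*$ of $G_v$ has a neighborhood on which $\|x-x^*\|\le c'G_v(x)$. Compactness then shows that $\mathcal S_v$ is finite and

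$$
\operatorname{dist}(x,\mathcal S_v)\le c'G_v(x)\qquad(x\in X). \tag{16}
$$

Combine this with the first claim and Theorem 4.1. ∎

### C.4 An Unknown Threshold

Suppose $\tau_0(v)<\infty$ and a bound $\bar\Delta\ge\Delta$ is available. Start (5) with $\tau=100$ and $h\le1/300$. Whenever $h\sum_k\|p_k\|^2$ exceeds $8\bar\Delta$ in the current run, discard the last step, double $\tau$, and restart from the initial point.

By (14), no restart occurs once $\tau\ge\tau_0(v)$. There are therefore $O(\log\tau_0(v))$ runs, all with $\tau\le2\tau_0(v)$. Inequality (11) and the first bound in (13) hold in every run. They give $G_v(x_{k+1})^2=O(\tau_0(v)\|p_k\|^2)$. The average of $G_v^2$ over the first $N$ retained iterates is thus

$$
O\!\left(\frac{\tau_0(v)\log\tau_0(v)\,\bar\Delta}{hN}\right).
$$

## D Bilevel Problems and Unanchored Flows

### D.1 Proof of Corollary 4.4

The functions $E_\lambda/L_\lambda$ form one tame family. They satisfy Assumption 2.1 with $L=1$ and $Z=Y$. Theorem 4.1 gives the tail bound.

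The set $\{(v,\lambda):\tau_0(v,\lambda)=\infty\}$ is tame, and its slice at each $\lambda$ is null. By Fubini's theorem, its slice at almost every $v$ is a null tame subset of $\mathbb R$. Such a set is finite.

Theorem 4.2 gives stationarity and $g(x^*,z^*)=g^*(x^*)$. Convexity and the optimality condition in $y$ then yield

$$
\lambda\bigl(g(x^*,y^*)-g^*(x^*)\bigr)\le\lambda\langle\nabla_yg(x^*,y^*),y^*-z^*\rangle\le\langle\nabla_yf_v(x^*,y^*),z^*-y^*\rangle.
$$

Since $\|z^*-y^*\|\le R$, the claim follows. ∎

### D.2 Proof of Theorem 4.5

Let $z^*(x)$ be the maximizer. Fix $x_0$ and a sphere centered at $z^*(x_0)$. For $x$ near $x_0$, the values of $E(x,\cdot)$ on this sphere are below its value at the center by a uniform positive amount. Concavity forces at least linear decrease outside the sphere.

It follows that $z^*$ is continuous and that the sublevel sets in $z$ of $H:=F-E$ are bounded locally uniformly in $x$. By Danskin's theorem, $F$ is $C^1$ with $\nabla F(x)=\nabla_xE(x,z^*(x))$. In this proof, put

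$$
D=\nabla F-\nabla_xE,\qquad r=\|\nabla_zE\|,\qquad A=\nabla F-v.
$$

**[S1.]** Let $U_j$ be the open ball of radius $j$ about the origin. Choose a closed ball $Z_j$ containing $z^*(\overline U_j)$ in its interior. Lemma 3.2 applies to $H$ on $Z_j\times U_j$, and the residual in that lemma is at most $r$. Hence

$$
C_j(x):=\inf\{C>0:\|D(x,z)\|\le Cr(x,z)\text{ for all }z\in Z_j\}
$$

is finite almost everywhere on $U_j$. By (T3), it is finite and continuous on an open subset whose complement $\Sigma_j$ in $U_j$ is tame and null.

**[S2.]** By (T3), $\bigcup_j\nabla F(\Sigma_j)$ is null. Take $v$ outside it with $F_v$ coercive. Then $\{\widetilde W\le W_0\}$ is compact. We claim that, for some $C\ge1$,

$$
\|D\|\le\tfrac12\|A\|+Cr\quad\text{on }\{\widetilde W\le W_0+1\}.
$$

This larger set is also compact. If the claim fails, there is a convergent sequence $(x_k,z_k)\to(x,z)$ with $\|D\|>\frac12\|A\|+kr$ at its $k$th point. In the limit $r=0$, so $z=z^*(x)$ and $D=0$. It follows that $A=0$.

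Thus $x\in U_j\setminus\Sigma_j$ for some $j$. For large $k$, we have $z_k\in Z_j$ and $C_j(x_k)\ge k$. This contradicts continuity of $C_j$ at $x$.

**[S3.]** Along (7), $\dot x=D-A$, while $\nabla_x\widetilde W=A+D$. For $\gamma\ge\gamma_0:=4C^2$,

$$
\frac{d}{dt}\widetilde W=-\|A\|^2+\|D\|^2-\gamma r^2\le-\tfrac12\|A\|^2-\tfrac\gamma2r^2.
$$

Hence $\{\widetilde W\le W_0\}$ is invariant, and integration gives the ergodic bound. Both the speed and $\|\nabla\widetilde W\|$ are at most $c'(\|A\|+r)$. Since $\widetilde W$ is tame on balls, the Łojasiewicz argument of Appendix C.2 gives convergence to an equilibrium. ∎

## E Proof of Theorem 4.6

### E.1 The Cubic Example

Identify $\mathbb R^2$ with $\mathbb C$ and take

$$
E(x,z)=\tfrac25\operatorname{Re}(\bar zx^2)-\tfrac1{20}|x|^2,\qquad X=\{|x|\le\tfrac18\},\qquad Z=\{|z|\le1\}.
$$

In this subsection, a bar denotes complex conjugation. We have

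$$
F_0=\tfrac7{20}|x|^2,\qquad\nabla_xE=\tfrac45z\bar x-\tfrac1{10}x,\qquad\nabla_zE=\tfrac25x^2.
$$

The diagonal and off-diagonal parts of the Hessian have norms at most $0.9$ and $0.1$, so $L=1$ is valid.

**The flow.** Put $\omega=5/(7\tau)$, $\alpha=\frac78+\frac54\omega$ and $\varrho^2=5\omega\alpha$. Define

$$
x=\varrho e^{i\omega t},\qquad z=-i\alpha e^{2i\omega t},\qquad a=\frac7{7+i}\,x.
$$

Then $5(x-a)=\frac{1+7i}{10}x$, and substitution verifies (4) with zero normal vectors. For $\tau\ge230$, we have $\alpha<1$ and $3/\tau\le\varrho^2<1/64$. The orbit is therefore feasible.

**The iteration.** Put $\beta=5h/\tau$ and $\mu=e^{i\vartheta}$. We seek an orbit

$$
x_k=\varrho\mu^k,\qquad z_k=-i\alpha\mu^{2k+1},\qquad a_k=\frac{\beta\mu}{\mu-1+\beta}\,x_k.
$$

The anchor equation holds identically. If the projections are inactive, the other two equations become $\varrho^2=5\alpha\sin\vartheta/h$ and

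$$
\tfrac45i\alpha=\bar\mu\left[\frac{\mu-1}h-\frac1{10}+\frac{5(1-\beta)(\mu-1)}{\mu-1+\beta}\right]. \tag{17}
$$

Set $\vartheta=\beta y$ with $y\in[\frac18,\frac16]$. As $\tau\to\infty$, the right side of (17) tends to $-\frac1{10}+\frac{5iy}{1+iy}$, uniformly in $y$ and $h\in(0,1]$. The real part of this limit is strictly increasing and vanishes at $y=1/7$. Its imaginary part there is $7/10$.

For large $\tau$, the intermediate value theorem gives $y$ near $1/7$ for which (17) holds with a real $\alpha$ near $7/8$. The resulting $\varrho^2$ is positive and $O(1/\tau)$, so the projections are inactive. This proves (a).

### E.2 Oscillations along an Edge

Parts (b) and (c) use the following lemma.

**Lemma E.1.** Let $X=[-1,1]$, let $Z$ be a polytope, and let $E=-\frac14x^2+\langle xb+b',z\rangle$. Suppose $|x^*|<1$ and the maximizers of $E(x^*,\cdot)$ form an edge with unit direction $e$, where $\varsigma:=\langle b,e\rangle>0$. Let $z^*$ lie in the relative interior of this edge, and set $v=\nabla_xE(x^*,z^*)$. Then (4) has a nonconstant periodic orbit for some $\tau>5/(2\varsigma^2)$.

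*Proof.* We have $\langle xb+b',e\rangle=\varsigma(x-x^*)$. There are finitely many vertices, so for $x$ near $x^*$ the component of $xb+b'$ orthogonal to $e$ is still maximized on the same edge. This component is therefore a normal vector along the edge.

Write $(x,z,a)=(x^*+\tilde x,\ z^*+\tilde ze,\ x^*+\tilde a)$. Every sufficiently small solution of

$$
\dot{\tilde x}=\tfrac12\tilde x-\varsigma\tilde z-5(\tilde x-\tilde a),\qquad
\dot{\tilde z}=\varsigma\tilde x,\qquad
\tau\dot{\tilde a}=5(\tilde x-\tilde a)
$$

then solves (4). Let $\omega>0$ satisfy $\omega^2+\frac32\omega=\varsigma^2$, and set $\tau=5/(3\omega)>5/(2\varsigma^2)$. Substitution shows that

$$
e^{i\omega t}\Bigl(1,\ \frac{\varsigma}{i\omega},\ \frac3{3+i}\Bigr)
$$

solves the linear system. A small multiple of its real part is the required orbit. ∎

**Proof of (b).** Take $E=-\frac14x^2+\varsigma xz$ on $[-1,1]^2$, with $\varsigma=M^{-1/2}\le\frac12$. For $|v|<\varsigma$, apply Lemma E.1 at $(x^*,z^*)=(0,v/\varsigma)$.

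**Proof of (c).** We use the sawtooth description of a parabola; see [25]. Let $\Lambda(t)=2\min\{t,1-t\}$, and set

$$
Z=\{(z_0,\dots,z_k):0\le z_0\le1,\ \ 0\le z_i\le\Lambda(z_{i-1})\text{ for }1\le i\le k\},
$$

$$
E(x,z)=-\tfrac14x^2+\tfrac12xz_0+\tfrac12\sum_{i=1}^k4^{-i}z_i,\qquad X=[-1,1].
$$

Let $P_k(t)$ be the maximum of $\sum_{i=1}^k4^{-i}z_i$ subject to $z_0=t$. Then $P_0=0$ and

$$
P_k(t)=\tfrac14\max_{0\le y\le\Lambda(t)}\bigl(y+P_{k-1}(y)\bigr).
$$

If $P_{k-1}$ has Lipschitz constant less than $1$, the maximum is attained only at $y=\Lambda(t)$. Then $P_k$ also has Lipschitz constant less than $1$. By induction, the unique maximizer is $z_i=\Lambda^i(t)$, where powers denote iterates.

Put $t_j=j2^{-k}$. Each $\Lambda^i$ with $i\le k$ is affine on $[t_j,t_{j+1}]$, with slope $\pm2^i$. Iterating the identity $t(1-t)=\frac14\Lambda(t)+\frac14\Lambda(t)(1-\Lambda(t))$ gives

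$$
t(1-t)=P_k(t)+4^{-k}\Lambda^k(t)\bigl(1-\Lambda^k(t)\bigr).
$$

Since $\Lambda^k(t_j)\in\{0,1\}$, the function $P_k$ is the piecewise linear interpolant of $t(1-t)$ at the points $t_j$.

For $0\le j<2^k$, take $x^*=t_j+t_{j+1}-1\in(-1,1)$. The maximizers of $E(x^*,\cdot)$ form exactly the edge

$$
\{(t,\Lambda(t),\dots,\Lambda^k(t)):t_j\le t\le t_{j+1}\}.
$$

Its direction is $(1,\pm2,\dots,\pm2^k)$, so $0<\varsigma\le2^{-k-1}$. As $z^*$ ranges over its relative interior, $v=\frac12(z_0^*-x^*)$ ranges over

$$
\Bigl(\frac{1-t_{j+1}}2,\ \frac{1-t_j}2\Bigr).
$$

These intervals cover $[0,\frac12]$ except for finitely many points. For each covered $v$, Lemma E.1 gives a nonconstant periodic orbit with $\tau>10\cdot4^k$. ∎
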